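\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\nrm}[1]{\|#1\|_{\infty,\mathsf u}}

\title{\bf Leapfrog Hamiltonian Monte Carlo Below $d^{1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mangoubi and Vishnoi proved that unadjusted Hamiltonian Monte Carlo (HMC) with the leapfrog integrator samples a well-conditioned log-concave density to accuracy $\epsilon$ in $\tilde O(\max\{d,rL_\infty^2\}^{1/4}\epsilon^{-1/2})$ gradient evaluations, where $r$ and $L_\infty$ measure third-order regularity. We improve this bound in two ways, under the same hypotheses and from a cold start.

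First, if the momentum is refreshed in the middle of a position update, the maximum becomes a minimum. More precisely, the cost is $\tilde O(1+\sqrt{\V/\epsilon})$, where $\V$ is the standard deviation of the Hessian in Frobenius norm. The dimension enters only through one logarithm, no third derivative is needed, and the dependence of the bias on $\V$ is tight.

Second, if an occasional leapfrog step is taken backwards, the cost is $\tilde O((d+rL_\infty^2)^{1/6}\epsilon^{-1/3})$. In the main regime of the earlier theorem, this replaces $d^{1/4}\epsilon^{-1/2}$ by $d^{1/6}\epsilon^{-1/3}$.
\end{abstract}

\section{Introduction}

Sampling from a density $\pi\propto e^{-U}$ on $\R^d$, given access to $\nabla U$, is a basic task in statistics, machine learning and molecular simulation. HMC does this by repeatedly giving a particle a Gaussian momentum and following its motion in the potential $U$. In practice the motion is computed with the leapfrog integrator, which needs $O(d)$ memory and one gradient per step.

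Scaling arguments for product measures predict that about $d^{1/4}$ steps are needed \cite{BPRSS}. Mangoubi and Vishnoi \cite{MV} proved such a bound beyond product measures. They assume that $U$ is strongly convex and smooth with condition number $\kappa$, and that its Hessian is Lipschitz, with constant $L_\infty$, in a seminorm defined by $r$ directions (Assumption~\ref{a:MV}). With the smoothness constant normalized to one, their main theorem produces from a warm start a point within $\epsilon$ of an exact sample, with probability $1-\delta$, using
\begin{equation}\label{eq:MV}
\tilde O\Big(\max\big\{\kappa^{11/4}d^{1/4},\ \kappa^{9/4}r^{1/4}L_\infty^{1/2}\big\}\,\epsilon^{-1/2}\log^{1/2}(1/\delta)\Big)
\end{equation}
gradient evaluations. The factor $d^{1/4}$ reflects a true bias of their chain. For $\pi=N(0,I)$ and step size $\eta$, its stationary law is $N(0,(1-\eta^2/4)^{-1}I)$, which lies at Wasserstein distance at least $\eta^2\sqrt d/8$ from $\pi$.

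\paragraph{Our contributions.}
We show that leapfrog HMC gets past $d^{1/4}$ after either of two small changes. Neither change increases the cost of a step. All bounds hold from a cold start, without the extra tail condition that \cite{MV} needs in that case.

\emph{Removing the dimension.} Moving the momentum refreshment by half a step reduces \eqref{eq:MV}, with the same guarantee, to
\[
\tilde O\big(\kappa+\kappa^{7/4}r^{1/4}L_\infty^{1/2}\epsilon^{-1/2}\log^{1/2}(1/\delta)\big)
\]
(Theorem~\ref{t:hp}). In the Wasserstein distance $W_2$ we prove more, and without any third-order hypothesis. The cost is $\tilde O(\kappa+\kappa^{3/2}\sqrt{\V/\epsilon})$, where $\V$ measures how much the Hessian fluctuates under $\pi$ (Theorem~\ref{t:free}). For bounded $\kappa$, $\V$ and $1/\epsilon$, this is $O(\log d)$.

\emph{Lowering the exponent.} Running the algorithm of \cite{MV} with a periodic schedule of step sizes, one of them negative, gives $W_2$ accuracy $\epsilon$ in
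\[
\tilde O\big(\kappa^{5/2}+\kappa^{11/6}(d+rL_\infty^2)^{1/6}\epsilon^{-1/3}\big)
\]
gradient evaluations (Theorem~\ref{t:back}). The classical analysis of such a schedule needs at least four derivatives of $U$ to gain anything. We use three, and only their mean square under $\pi$.

\paragraph{Related work.}
\emph{Hamiltonian Monte Carlo.} Contraction of idealized HMC was proved in \cite{MS} and sharpened in \cite{CV}. Discretized chains are studied in \cite{DE,GLMM,BRM}, and our Lemma~\ref{l:contract} adapts the co-coercivity argument of \cite{CV,BRM} to signed steps. Under a Frobenius-Lipschitz Hessian, Metropolized HMC reaches high accuracy in $\tilde O(d^{1/4})$ steps from a warm start \cite{CG}, and the warm start can be computed at the same cost in $d$ \cite{ZAC}. Randomized durations improve the dependence on $\kappa$ \cite{BR}. Collocation achieves polylogarithmic cost for incoherent regression models whose links have bounded derivatives of all orders \cite{LSV}.

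\emph{Integrators.} Neither of our two changes is new as a numerical device. The backward-step schedule is due to Creutz and Gocksch \cite{CrG}; see also \cite{Yo}. Injecting noise in the middle of the position update is the idea behind the BAOAB scheme, whose positions are known to be unbiased for Gaussian targets \cite{LM}. We also use the classical modified-frequency description of leapfrog \cite[Ch.~XIII]{HLW}. The methods of \cite{BPSS,Sch} treat a Gaussian part of the target exactly, but they must be given that part. Our algorithm never sees it.

\emph{Other samplers.} Refined analyses of the Langevin algorithm and of midpoint schemes appear in \cite{PW,CCLZb}. Smoothed Picard HMC \cite{CCLZa} attains $d^{1/6}\epsilon^{-1/3}$ with no third-order hypothesis. It too uses the principle that a perturbation can move a law much less than it moves individual points. For unrestricted first-order algorithms, $d^{o(1)}$ queries suffice at fixed $\kappa$ and accuracy \cite{OAI,Guo}, while $\exp(\Omega(\log^{1/3}d))$ are necessary in total variation \cite{ZS}.

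Our results compare with these as follows. When $\V$ is polylogarithmic in $d$, Theorem~\ref{t:free} gives a polylogarithmic cost, below all of the general-purpose bounds. When $\V$ is a power of $d$, the samplers of \cite{OAI,Guo} use asymptotically fewer queries than ours. In that regime Theorem~\ref{t:back} is an improvement for leapfrog HMC, and not for query complexity in general. To our knowledge, it is the first exponent below $1/4$ for a leapfrog chain under third-order regularity alone.

\paragraph{Organization of the rest of the paper.}
Sections~\ref{s:alg}--\ref{s:res} give the algorithms, the regularity conditions and the results. Section~\ref{s:over} outlines the proofs, which occupy Sections~\ref{s:prelim}--\ref{s:app}. Section~\ref{s:concl} lists open problems.

\section{Hamilton's equations and the two algorithms}\label{s:alg}

Throughout, $U\in C^2(\R^d)$ has minimizer $x^\star$ and Hessian $H_x$, and
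\begin{equation}\label{eq:standing}
mI\preceq H_x\preceq I\quad\text{for all }x,\qquad \kappa:=1/m .
\end{equation}
A general smoothness constant $M$ reduces to this case on replacing $U$ by $U(\cdot/\sqrt M)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_\ell=(\E|Z|^\ell)^{1/\ell}$ for random vectors and tensors. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides logarithmic factors.

\medskip\noindent\textbf{Hamiltonian dynamics.}
The equations $\dot q=p$, $\dot p=-\nabla U(q)$ preserve $\mu:=\pi\otimes N(0,I)$. The leapfrog step of size $h\in\R$ is the map $\Psi_h(q,p)=(q',p')$ given by
\[
q'=q+hp-\tfrac{h^2}{2}\nabla U(q),\qquad p'=p-\tfrac h2\big(\nabla U(q)+\nabla U(q')\big).
\]
The chain of \cite{MV} draws $p\sim N(0,I)$, applies $\Psi_\eta$ repeatedly, and keeps the position. Both variants below use trajectories of duration $T=1/2$.

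\begin{algo}[Refreshment at the half step]\label{al:1}
Fix integers $n,\mathcal I\ge1$ and put $\eta=1/(2n)$. For $i=0,\dots,\mathcal I-1$, set $x=X_i$, draw $v\sim N(0,I)$, repeat $n$ times
\[
x\leftarrow x+\tfrac\eta2v,\qquad v\leftarrow v-\eta\nabla U(x),\qquad x\leftarrow x+\tfrac\eta2v,
\]
and set $X_{i+1}=x$. Output $Q=X_{\mathcal I}+\frac\eta2\xi$ with a fresh $\xi\sim N(0,I)$.
\end{algo}

The output $Q$ is the next point at which the chain would evaluate the gradient.

\begin{algo}[Occasional backward steps]\label{al:2}
Fix integers $n,\mathcal I\ge1$. Put $k=2\lceil3\sqrt\kappa\rceil$ and $\eta=1/(2n(k^3-k))$, and define the \emph{block}
\[
\mathsf B=\Psi_\eta^{k^3/2}\circ\Psi_{-k\eta}\circ\Psi_\eta^{k^3/2}.
\]
For $i=0,\dots,\mathcal I-1$, draw $p\sim N(0,I)$ and let $X_{i+1}$ be the position of $\mathsf B^n(X_i,p)$. Output $X_{\mathcal I}$.
\end{algo}

Each algorithm uses $O(\mathcal I/\eta)$ gradient evaluations.

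\medskip\noindent\textbf{Initialization.}
We start from any fixed point $X_0$ with $|X_0-x^\star|\le R$. The cold start of \cite{MV} is $R=0$. A random start is handled by conditioning on it, and the exact sample to which the output is coupled is then independent of the start.

\section{Regularity conditions}\label{s:reg}

For unit vectors $\mathsf u=\{u_1,\dots,u_r\}$, let $\nrm{x}=\max_i|u_i^\top x|$. The hypothesis of \cite{MV} is the following.

\begin{assumption}[\cite{MV}]\label{a:MV}
For all $x,y,v\in\R^d$, $\;|(H_y-H_x)v|\le L_\infty\sqrt r\,\nrm{y-x}\nrm{v}$.
\end{assumption}

Our $W_2$ bounds involve only two averages:
\[
\V^2:=\E_\pi\|H_x-A\|_F^2,\quad\text{where }A:=\E_\pi H_x,\qquad\text{and}\qquad \Lambda^2:=\E_\pi\|\nabla^3U(x)\|_F^2 .
\]
We use $\Lambda$ only when $x\mapsto H_x$ is Lipschitz, with any constant, so that $\nabla^3U$ exists almost everywhere. Neither quantity refers to fixed directions. The directions in which the Hessian changes quickly may therefore depend on $x$, an extension proposed in \cite{MV}.

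\begin{lemma}\label{l:params}
We always have $\V\le\sqrt d$. If the Hessian is Lipschitz, then $\V\le\sqrt\kappa\,\Lambda$. Under Assumption~\ref{a:MV} the Hessian is Lipschitz and $\Lambda\le4L_\infty\sqrt r\log(2r)$.
\end{lemma}

\begin{proof}
The first bound holds because $\|H_x-A\|_{\rm op}\le1$. The second is the Poincar\'e inequality for $\pi$, applied entrywise. Assumption~\ref{a:MV} makes the Hessian Lipschitz since $\nrm{\cdot}\le|\cdot|$. For independent standard Gaussians $\zeta,\zeta'$ it gives
\[
\|\nabla^3U(x)\|_F^2=\E|\nabla^3U(x)[\zeta,\zeta']|^2\le L_\infty^2r\,\big(\E\nrm{\zeta}^2\big)^2 .
\]
Finally, $\E e^{(u_i^\top\zeta)^2/4}=\sqrt2$, so Jensen's inequality gives $\E\nrm\zeta^2\le4\log(2r)$.
\end{proof}

\section{Theoretical results}\label{s:res}

Put $\mathsf L=\log\big(e+(R+\sqrt{\kappa d})/\epsilon\big)$.

\begin{theorem}[Dimension-free bias]\label{t:free}
Under \eqref{eq:standing}, Algorithm~\ref{al:1} satisfies
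\[
W_2(\Law(Q),\pi)\le e^{-\mathcal I/(32\kappa)}\big(R+2\sqrt{\kappa d}\big)+C\kappa\eta^2\V .
\]
Hence $O\big(\kappa(1+\sqrt{\kappa\V/\epsilon})\,\mathsf L\big)$ gradient evaluations give $W_2$ error at most $\epsilon$.
\end{theorem}

Under Assumption~\ref{a:MV}, Lemma~\ref{l:params} bounds this cost by
\[
\tilde O\Big(\kappa+\min\big\{\kappa^{3/2}d^{1/4},\ \kappa^{7/4}r^{1/4}L_\infty^{1/2}\big\}\,\epsilon^{-1/2}\Big),
\]
in place of the maximum in \eqref{eq:MV}. The second branch also holds with high probability.

\begin{theorem}[High probability]\label{t:hp}
Assume \eqref{eq:standing} and Assumption~\ref{a:MV}, and let $0<\delta\le1/2$. For suitable $n$ and $\mathcal I$, the output of Algorithm~\ref{al:1} can be coupled with $Y\sim\pi$ so that $|Q-Y|\le\epsilon$ with probability at least $1-\delta$. The number of gradient evaluations is
\[
O\Big(\big(\kappa+\kappa^{7/4}r^{1/4}L_\infty^{1/2}\epsilon^{-1/2}\log^{1/2}(2r/\delta)\big)\big(\mathsf L+\log\log(e/\delta)\big)\Big).
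\]
\end{theorem}

\begin{theorem}[Third-order bias]\label{t:back}
Assume \eqref{eq:standing} and that the Hessian is Lipschitz. Then Algorithm~\ref{al:2} satisfies
\[
W_2(\Law(X_{\mathcal I}),\pi)\le e^{-\mathcal I/(32\kappa)}\big(R+\sqrt{\kappa d}\big)+C\kappa^{5/2}\eta^3\big(\sqrt d+\Lambda\big).
\]
Hence $O\big((\kappa^{5/2}+\kappa^{11/6}(d+\Lambda^2)^{1/6}\epsilon^{-1/3})\,\mathsf L\big)$ gradient evaluations give $W_2$ error at most $\epsilon$.
\end{theorem}

The main regime of \cite{MV} is $\kappa=O(1)$, $r=\tilde O(d)$ and $L_\infty=\Omega(1)$. There, for $\epsilon\le1$, Theorem~\ref{t:back} replaces $\tilde O(d^{1/4}L_\infty^{1/2}\epsilon^{-1/2})$ by $\tilde O(d^{1/6}L_\infty^{1/3}\epsilon^{-1/3})$. This is a mean-square guarantee. Converting it to failure probability $\delta$ by Markov's inequality costs a factor $\delta^{-1/6}$.

At bounded $\kappa$, the bias term of Theorem~\ref{t:free} has the right order.

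\begin{proposition}\label{p:lower}
For every $n\ge1$ there are potentials with $\frac18I\preceq H_x\preceq I$ and arbitrarily large $\V$ for which Algorithm~\ref{al:1} has $\lim_{\mathcal I\to\infty}W_2(\Law(Q),\pi)\ge c\eta^2\V$.
\end{proposition}

\paragraph{Applications to logistic regression.}
The two parameters can be bounded without any incoherence condition.

\begin{theorem}\label{t:app}
Let $U$ satisfy \eqref{eq:standing}, and let $A_0\succeq0$.
\begin{enumerate}
\item[(a)] Suppose $U(x)=\frac12x^\top A_0x+\sum_{i=1}^rf_i(a_i^\top x)$, with $0\le f_i''\le1$, $|f_i'''|\le1$ and $\sum_ia_ia_i^\top\preceq I$. Then $\V^2\le\min\{r,d\}$ and $\Lambda^2\le\min\{r,d\}\max_i|a_i|^2$.
\item[(b)] Suppose $U(x)=\frac12x^\top A_0x+\varphi(|x|)$, with $\varphi$ even, convex and $C^2$. Then $\V\le1+\sqrt{2\kappa}$.
\end{enumerate}
\end{theorem}

Part (a) covers every logistic ridge posterior, after rescaling by the smoothness constant used in \cite{MV}. Fix $\kappa$ and $\epsilon$. Since $|a_i|\le1$, the cost is $\tilde O(d^{1/6})$ for all data, whereas the examples in \cite{MV} cost between $d^{1/4}$ and $d^{3/8}$. If the data vectors have equal length, then $|a_i|^2\le d/r$, and the better of the two algorithms costs
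\[
\tilde O\big(1+\min\{d^{1/6},\ r^{1/4},\ (d^2/r)^{1/4}\}\big).
\]
Part (b) gives cost $O(\log d)$ for targets whose nonquadratic part involves all $d$ directions and need not have a third derivative.

\section{Technical overview}\label{s:over}

Both numerical chains contract (Lemma~\ref{l:contract}). It therefore suffices to measure how far one iteration moves a fixed reference law, and all errors can be computed at equilibrium.

\paragraph{Step 1: Gaining one order in distribution.}
The main error of a leapfrog step is the error of the trapezoidal rule for the force. We write it as an integral of a function $X$ along the exact trajectory, against a signed measure of total mass zero. To exploit this cancellation pathwise, one would differentiate $X$ once more. We move that derivative onto a test function instead, which costs no factor of $d$ because $X$ is a low-degree polynomial in the momentum. A measure-preserving flow then turns this weak estimate into a coupling (Proposition~\ref{p:gain}).

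\paragraph{Step 2: Removing the quadratic part.}
For Algorithm~\ref{al:1} we compare leapfrog with an exact flow whose mass matrix depends on $A$ and $\eta$. The two agree when $U$ is quadratic, so every error term involves only increments of $\nabla U(x)-Ax$. The comparison flow has momentum covariance $I-\eta^2A/4$. Although the algorithm does not know $A$, refreshment at the half step reproduces this covariance (Lemma~\ref{l:refresh}).

\paragraph{Step 3: Cancellation within a block.}
In Algorithm~\ref{al:2} the cubes of the step sizes in a block sum to zero. Step 1 then applies with $X$ equal to the second time derivative of the force, which involves only $\nabla^3U$. Backward steps work against contraction, so we make them a fraction $O(1/\kappa)$ of the integration time.

\section{Preliminaries}\label{s:prelim}

\subsection{Contraction of parallel leapfrog trajectories}

\begin{lemma}\label{l:contract}
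In both algorithms, for each value of the drawn momentum, the map $X_i\mapsto X_{i+1}$ is $(1-m/32)$-Lipschitz.
\end{lemma}

\begin{proof}
List the momentum updates in order as $v\leftarrow v-b_j\nabla U(q_j)$, counting the two halves of $\Psi_h$ separately. Let $t_j$ be the signed time elapsed at update $j$, and put $w_j=(T-t_j)b_j$. From the initial state $(x,v)$,
\[
q_i=x+t_iv-\sum_{j<i}(t_i-t_j)b_j\nabla U(q_j),
\]
and the endpoint is $x+Tv-\sum_jw_j\nabla U(q_j)$. We claim that
\[
|t_i-t_j|\le T-t_j\quad(i\ge j),\qquad \sum_jw_j=\tfrac18,\qquad\sum_{w_j<0}|w_j|\le\tfrac m{128}.
\]
All times lie in $[0,T]$, which proves the first claim when $t_i\ge t_j$. Otherwise $i$ and $j$ lie in one block, on opposite sides of its backward step, and $t_j-t_i\le k\eta\le(k^3/2-k)\eta\le T-t_j$. The second claim holds because the midpoint and trapezoidal rules integrate $T-t$ exactly. Negative weights occur only in Algorithm~\ref{al:2}, where they total at most $Tnk\eta=T^2/(k^2-1)\le m/128$. In particular, $\sum_j|w_j|\le1/5$.

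Take two initial positions with difference $\Delta$. Let $\Delta_j$ and $G_j$ be the resulting differences of $q_j$ and of $\nabla U(q_j)$, and put $S=\sum_j|w_j||G_j|$. Then $|\Delta_j-\Delta|\le S\le\frac15(|\Delta|+S)$. Hence $\frac34|\Delta|\le|\Delta_j|\le\frac54|\Delta|$.

Let $\mathcal E_\pm=\sum_{\pm w_j>0}|w_j|\langle\Delta_j,G_j\rangle$. Co-coercivity, $|G_j|^2\le\langle\Delta_j,G_j\rangle$, and Cauchy--Schwarz give $S^2\le\frac15(\mathcal E_++\mathcal E_-)$. Therefore
\[
\Big|\Delta-\sum_jw_jG_j\Big|^2\le|\Delta|^2-2(\mathcal E_+-\mathcal E_-)+3S^2\le|\Delta|^2-\tfrac75\mathcal E_++\tfrac{13}5\mathcal E_- .
\]
Since $\mathcal E_+\ge\frac m8\cdot\frac9{16}|\Delta|^2$ and $\mathcal E_-\le\frac m{128}\cdot\frac{25}{16}|\Delta|^2$, the right side is at most $(1-m/16)|\Delta|^2$.
\end{proof}

\subsection{Hamiltonian flows and divergences}

For a symmetric matrix $D$ with $I\preceq D\preceq2I$, let $\Phi_t$ be the flow of
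\begin{equation}\label{eq:flow}
\dot q=D\zeta,\qquad\dot\zeta=-D\nabla U(q),
\end{equation}
with generator $\mathcal L=D\zeta\cdot\nabla_q-D\nabla U\cdot\nabla_\zeta$. The flow preserves volume and $U(q)+|\zeta|^2/2$, so it preserves $\mu$. Each $\Phi_t$ is a $C^1$ diffeomorphism. For $|t|\le1$, its Jacobian is within $C|t|$ of the identity in operator norm. Likewise $\Psi_h-\mathrm{id}$ is $C|h|$-Lipschitz for $|h|\le1$.

For an $\R^d$-valued function $Y(q,\zeta)$, put $\nabla_q^*Y=\nabla U\cdot Y-\operatorname{div}_qY$ and $\nabla_\zeta^*Y=\zeta\cdot Y-\operatorname{div}_\zeta Y$. Two integrations by parts give the standard identity
\[
\E_\mu(\nabla_q^*Y)^2=\E_\mu\big[Y^\top H_qY+\operatorname{tr}((\nabla_qY)^2)\big],
\]
and its analogue in $\zeta$. Thus, in $L^2(\mu)$,
\begin{equation}\label{eq:div}
\|\nabla_q^*Y\|_2^2\le\|Y\|_2^2+\|\nabla_qY\|_2^2,\qquad\|\nabla_\zeta^*Y\|_2^2\le\|Y\|_2^2+\|\nabla_\zeta Y\|_2^2 .
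\end{equation}
These bounds extend by density from test functions to the corresponding Sobolev spaces.

Let $\Pi_j$ be the orthogonal projection onto Hermite polynomials of degree exactly $j$ in $\zeta$, with coefficients depending on $q$. It commutes with $\nabla_q$ and $\nabla_q^*$. The operator $\nabla_\zeta$ lowers the degree by one, $\nabla_\zeta^*$ raises it by one, and $\|\nabla_\zeta\Pi_jf\|_2^2=j\|\Pi_jf\|_2^2$.

\subsection{Distributions and couplings}

Write $W_\ell$ for the Wasserstein distance of order $\ell$, and $F_\#\nu$ for the image of $\nu$ under $F$. Let $P$ be the transition kernel of either chain. Lemma~\ref{l:contract} and the triangle inequality give
\begin{equation}\label{eq:chain}
W_\ell(\nu_0P^{\mathcal I},\nu)\le e^{-\mathcal I/(32\kappa)}W_\ell(\nu_0,\nu)+32\kappa\,W_\ell(\nu P,\nu).
\end{equation}
Similarly, if the iterates $F^j$, $0\le j\le n$, are all $C$-Lipschitz, then
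\begin{equation}\label{eq:tele}
W_\ell(F^n_\#\nu',\nu)\le C\,W_\ell(\nu',\nu)+Cn\,W_\ell(F_\#\nu,\nu).
\end{equation}

For $q\sim\pi$, integration by parts gives $\E|q-x^\star|^2\le\kappa d$ and $\E|\nabla U(q)|^2\le d$. The measure $\pi$ has Poincar\'e constant at most $\kappa$, and $1$-Lipschitz functions of $q$ are sub-Gaussian with variance proxy $\kappa$ \cite{BGL}. Also $\E e^{a\cdot\nabla U(q)}\le e^{|a|^2/2}$, because $U(q-a)\le U(q)-a\cdot\nabla U(q)+|a|^2/2$.

We need the stationary case of the superposition principle.

\begin{theorem}[{\cite[Theorem 8.2.1]{AGS}}]\label{t:AGS}
Let $v\in L^2(\mu)$ be a Borel vector field with $\int v\cdot\nabla\phi\,d\mu=0$ for all $\phi\in C_c^\infty$. There is a random absolutely continuous curve $(Z_t)_{t\in[0,1]}$ such that $Z_t\sim\mu$ for every $t$ and, almost surely, $\dot Z_t=v(Z_t)$ for almost every $t$.
\end{theorem}

\section{Gaining one order in distribution}\label{s:gain}

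In this section all norms and expectations are taken under $\mu$, and $\nabla=(\nabla_q,\nabla_\zeta)$. The first lemma passes from a negative Sobolev bound to a $W_2$ bound. The usual comparison of these two distances \cite{Pe} assumes bounded density ratios. Here a Lipschitz displacement takes their place.

\begin{lemma}\label{l:transport}
Let $b:\R^{2d}\to\R^{2d}$ be $L$-Lipschitz, and suppose that $|\E[b\cdot\nabla\phi]|\le\beta\|\nabla\phi\|_2$ for all $\phi\in C_c^\infty$. Then $W_2((\mathrm{id}+b)_\#\mu,\mu)\le\beta+L\|b\|_2$.
\end{lemma}

\begin{proof}
Let $w$ be the orthogonal projection of $b$ onto the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$. Then $\|w\|_2\le\beta$ and $\|b-w\|_2\le\|b\|_2$. Apply Theorem~\ref{t:AGS} to $v=b-w$. The resulting curve satisfies $\|Z_t-Z_0\|_2\le\|b\|_2$ and
\[
Z_1-Z_0-b(Z_0)=\int_0^1\big(b(Z_t)-b(Z_0)\big)\,dt-\int_0^1w(Z_t)\,dt .
\]
Since each $Z_t$ has law $\mu$, the right side has norm at most $L\|b\|_2+\beta$.
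\end{proof}

\begin{lemma}\label{l:hermite}
For $\psi\in C_c^1(\R^{2d})$ and $0\le j\le3$, we have $\|\Pi_j\mathcal L\psi\|_2\le C\|\nabla\psi\|_2$.
\end{lemma}

\begin{proof}
By mollification we may take $\psi$ smooth. Since $D$ is symmetric, the mixed derivatives cancel in the identity $\mathcal L\psi=\nabla_\zeta^*(D\nabla_q\psi)-\nabla_q^*(D\nabla_\zeta\psi)$. With $\psi_i=\Pi_i\psi$ and $\psi_{-1}=0$, it follows that
\[
\Pi_j\mathcal L\psi=\nabla_\zeta^*(D\nabla_q\psi_{j-1})-\nabla_q^*(D\nabla_\zeta\psi_{j+1}).
\]
By \eqref{eq:div}, the squared norm of the first term is at most $4j\|\nabla_q\psi\|_2^2$. That of the second is at most
\[
4\|\nabla_\zeta\psi_{j+1}\|_2^2+4\|\nabla_\zeta\nabla_q\psi_{j+1}\|_2^2\le4\|\nabla_\zeta\psi\|_2^2+4(j+1)\|\nabla_q\psi\|_2^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{p:gain}
Let $X\in L^2(\mu;\R^d)$ be a polynomial of degree at most two in $\zeta$, with measurable coefficients depending on $q$. Let $\lambda$ be a signed measure on $[-\tau,\tau]$, $\tau\le1$, with total mass zero and total variation $|\lambda|$. Suppose that $\mathsf e=\int X\circ\Phi_t\,\lambda(dt)$ agrees almost everywhere with an $L$-Lipschitz function. Then, for $(q,\zeta)\sim\mu$,
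\[
W_2\big(\Law(q,\zeta+\mathsf e(q,\zeta)),\mu\big)\le(C\tau+L)\,|\lambda|\,\|X\|_2 .
\]
\end{proposition}

\begin{proof}
Fix $\phi\in C_c^\infty$ and $|t|\le1$, and put $\phi_t=\phi\circ\Phi_{-t}\in C_c^1$. The Jacobian bound and the invariance of $\mu$ give
\[
\|\nabla\phi_t-(\nabla\phi)\circ\Phi_{-t}\|_2\le C|t|\|\nabla\phi\|_2,\qquad\|\nabla\phi_t\|_2\le C\|\nabla\phi\|_2 .
\]
Let $f=\nabla_\zeta^*X$. This is a polynomial of degree at most three in $\zeta$, and $\|f\|_2\le\sqrt3\|X\|_2$ by \eqref{eq:div}. Invariance and integration by parts in $\zeta$ yield
\[
\E[(X\circ\Phi_t)\cdot\nabla_\zeta\phi]=\E[X\cdot(\nabla_\zeta\phi)\circ\Phi_{-t}]=\E[f\phi_t]+O\big(|t|\|X\|_2\|\nabla\phi\|_2\big).
\]
Moreover, Lemma~\ref{l:hermite} gives
\[
|\E[f(\phi_t-\phi)]|=\Big|\int_0^t\E[f\,\mathcal L\phi_s]\,ds\Big|\le C|t|\|X\|_2\|\nabla\phi\|_2 .
\]
Now integrate against $\lambda$. The constant $\E[f\phi]$ drops out, leaving
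\[
|\E[\mathsf e\cdot\nabla_\zeta\phi]|\le C\tau|\lambda|\|X\|_2\|\nabla\phi\|_2 .
\]
Apply Lemma~\ref{l:transport} to $b=(0,\mathsf e)$, using $\|\mathsf e\|_2\le|\lambda|\|X\|_2$.
\end{proof}

\section{Leapfrog integrator error bounds}\label{s:err}

\subsection{One step}

Let $g(x)=\nabla U(x)-Ax$, which is $1$-Lipschitz. For $0<h\le1/2$, put
\[
\mu_h=\pi\otimes N(0,I-h^2A/4).
\]
For $\ell\ge2$, let $\V_\ell=\sup_{I\preceq D\preceq2I}\|(H_q-A)D\zeta\|_\ell$, where $(q,\zeta)\sim\mu$. Note that $\V_2\le2\V$. Define the commuting matrices
\[
\Omega=\tfrac2h\arcsin\big(\tfrac h2A^{1/2}\big),\qquad D=\Omega A^{-1/2},\qquad B=(I-h^2A/4)^{1/2}.
\]
They satisfy $I\preceq D\preceq(1+h^2)I$, $\cos(h\Omega)=I-h^2A/2$ and $\sin(h\Omega)=hA^{1/2}B$.

Let $(q_t,\zeta_t)$ solve \eqref{eq:flow} with this $D$ and initial law $\mu$. Put $p_t=B\zeta_t$, so that $(q_t,p_t)\sim\mu_h$ for all $t$. Finally, set
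\begin{equation}\label{eq:e}
\gamma_t=g(q_t)-g(q_0),\qquad\mathsf e=\int_0^h\gamma_t\,dt-\tfrac h2\gamma_h=\int_0^h\big(\tfrac h2-t\big)\dot\gamma_t\,dt .
\end{equation}

\begin{lemma}\label{l:strong}
For $(q',p')=\Psi_h(q_0,p_0)$ and $\ell\ge2$,
\[
\|q'-q_h\|_\ell+\|p'-p_h-\mathsf e\|_\ell\le Ch^3\V_\ell,\qquad\|\mathsf e\|_\ell\le h^2\V_\ell,\qquad\|g(q')-g(q_0)\|_\ell\le Ch\V_\ell .
\]
\end{lemma}

\begin{proof}
The variable $y=A^{1/2}q$ satisfies $\dot y=\Omega\zeta$ and $\dot\zeta=-\Omega y-Dg(q)$. Variation of constants gives
\begin{align*}
q_h&=(I-\tfrac{h^2}2A)q_0+hp_0-\int_0^hK_1(t)g(q_t)\,dt,& K_1(t)&=A^{-1/2}\sin((h-t)\Omega)D,\\
p_h&=(I-\tfrac{h^2}2A)p_0-hAB^2q_0-\int_0^hK_2(t)g(q_t)\,dt,& K_2(t)&=B\cos((h-t)\Omega)D .
\end{align*}
These kernels satisfy $\int_0^hK_1=\frac{h^2}2I$, $\int_0^hK_2=hB^2$, $\|K_1\|_{\rm op}\le Ch$ and $\|K_2-I\|_{\rm op}\le Ch^2$. The leapfrog step can be written as
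\begin{align*}
q'&=(I-\tfrac{h^2}2A)q_0+hp_0-\tfrac{h^2}2g(q_0),\\
p'&=(I-\tfrac{h^2}2A)p_0-hAB^2q_0-hB^2g(q_0)-\tfrac h2\big(g(q')-g(q_0)\big).
\end{align*}
Subtracting, we find
\[
q'-q_h=\int_0^hK_1\gamma_t\,dt,\qquad p'-p_h-\mathsf e=\int_0^h(K_2-I)\gamma_t\,dt-\tfrac h2\big(g(q')-g(q_h)\big).
\]
Since $\dot\gamma_t=(H_{q_t}-A)D\zeta_t$, stationarity gives $\|\dot\gamma_t\|_\ell\le\V_\ell$ and $\|\gamma_t\|_\ell\le h\V_\ell$ on $[0,h]$. All three bounds follow, using that $g$ is $1$-Lipschitz.
\end{proof}

\begin{lemma}\label{l:step}
We have $W_2((\Psi_h)_\#\mu_h,\mu_h)\le Ch^3\V$.
\end{lemma}

\begin{proof}
Regard $\mathsf e$ as a function of the endpoint $(q_h,\zeta_h)\sim\mu$. The first expression in \eqref{eq:e} shows that it is $Ch$-Lipschitz. The second has the form required by Proposition~\ref{p:gain}, with $X=(H_q-A)D\zeta$, $\tau=h$ and $|\lambda|=h^2/4$. So the law of $(q_h,\zeta_h+\mathsf e)$ is within $Ch^3\V$ of $\mu$.

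The map $(q,\zeta)\mapsto(q,B\zeta)$ is $1$-Lipschitz and sends $\mu$ to $\mu_h$. Hence the law of $(q_h,p_h+B\mathsf e)$ is within $Ch^3\V$ of $\mu_h$. By Lemma~\ref{l:strong} and $\|I-B\|_{\rm op}\le h^2$, this vector is within $Ch^3\V$ of $(q',p')$ in $L^2$.
\end{proof}

Under Assumption~\ref{a:MV}, a pathwise estimate gives the same order for all moments.

\begin{lemma}\label{l:moments}
Under Assumption~\ref{a:MV}, put $\Theta_\ell=L_\infty\sqrt{\kappa r}\,(\ell+\log r)$. Then, for $\ell\ge2$,
\[
\V_\ell\le C\Theta_\ell\qquad\text{and}\qquad W_\ell((\Psi_h)_\#\mu_h,\mu_h)\le Ch^3\Theta_\ell .
\]
\end{lemma}

\begin{proof}
If every $u_i^\top Z$ is centered and sub-Gaussian with variance proxy $\sigma^2$, then $\nrm Z$ has $L^{2\ell}$ norm at most $C\sigma\sqrt{\ell+\log r}$. This applies to $\dot q=D\zeta$ and $\ddot q=-D^2\nabla U(q)$ with $\sigma\le4$. It applies with $\sigma^2=2\kappa$ to $q-\tilde q$, where $\tilde q$ is an independent copy of $q$.

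Since $A=\E H_{\tilde q}$, Assumption~\ref{a:MV} gives
\[
|(H_q-A)v|\le L_\infty\sqrt r\,\nrm v\;\E_{\tilde q}\nrm{q-\tilde q}.
\]
By Cauchy--Schwarz, both $(H_q-A)\dot q$ and $(H_q-A)\ddot q$ have $L^\ell$ norm at most $C\Theta_\ell$. This proves the first claim.

Assumption~\ref{a:MV} also shows that $\dot\gamma$ is locally Lipschitz, with
\[
|\ddot\gamma_t|\le L_\infty\sqrt r\,\nrm{\dot q_t}^2+|(H_{q_t}-A)\ddot q_t|
\]
for almost every $t$. Hence $\mathsf e=-\frac12\int_0^ht(h-t)\ddot\gamma_t\,dt$ has $L^\ell$ norm at most $Ch^3\Theta_\ell$. Now apply Lemma~\ref{l:strong}.
\end{proof}

\subsection{The refreshment}

Let $\chi(q,p)=q+\frac\eta2p-\frac{\eta^2}4\nabla U(q)$ be the position halfway through a leapfrog step, and put $\pi_\eta=\chi_\#\mu_\eta$.

\begin{lemma}\label{l:refresh}
Let $x\sim\pi_\eta$ and $\xi\sim N(0,I)$ be independent. Put $q'=x+\frac\eta2\xi$ and $p'=\xi-\frac\eta2\nabla U(q')$. Then $W_\ell(\Law(q',p'),\mu_\eta)\le C\eta^2\V_\ell$ for $\ell\ge2$.
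\end{lemma}

\begin{proof}
Write $x=\chi(q,p)$ with $(q,p)\sim\mu_\eta$. Put $h=\eta/\sqrt2$ and $a=(p+\xi)/\sqrt2$. Then $(q,a)\sim\mu_h$ and $q'=q+ha-\frac{h^2}2\nabla U(q)$. Thus $q'$ is the position of a leapfrog step $(q',a')=\Psi_h(q,a)$.

Let $K=\frac1{\sqrt2}(I-h^2A/4)^{-1}$ be the regression coefficient of $\xi$ on $a$. The centered Gaussian vector $b=\xi-Ka$ is independent of $(q,a)$, and
\[
p=K'a-b,\qquad\text{where }K':=\sqrt2I-K=K(I-h^2A/2).
\]
Both $K$ and $K'$ have operator norm at most one. Reversing the leapfrog step gives
\[
q-q'=-ha'-\tfrac{h^2}2\nabla U(q'),\qquad a=a'+\tfrac h2\big(\nabla U(q)+\nabla U(q')\big).
\]
Substituting $\nabla U(q)=\nabla U(q')+A(q-q')+g(q)-g(q')$, we obtain
\[
a=(I-\tfrac{h^2}2A)a'+h(I-\tfrac{h^2}4A)\nabla U(q')+\tfrac h2\big(g(q)-g(q')\big).
\]
Since $h/\sqrt2=\eta/2$, the gradient terms cancel in $p'=Ka+b-\frac\eta2\nabla U(q')$, and
\[
p'=K'a'+b+\tfrac h2K\big(g(q)-g(q')\big).
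\]

By Lemma~\ref{l:strong}, the last term has $L^\ell$ norm at most $Ch^2\V_\ell$. The same lemma provides $(\tilde q,\tilde a)\sim\mu_h$, a function of $(q,a)$, within $Ch^2\V_\ell$ of $(q',a')$ in $L^\ell$. Finally, $b$ is symmetric and independent of $(q,a)$. So $(\tilde q,K'\tilde a+b)$ has the law of $(q,K'a-b)=(q,p)$, which is $\mu_\eta$.
\end{proof}

\subsection{One block}

\begin{lemma}\label{l:block}
Suppose that the Hessian is Lipschitz, and put $\Gamma=\sqrt d+\Lambda$. Let $h_1,\dots,h_N$ be real numbers with $\sum_jh_j^3=0$ and $\tau:=\sum_j|h_j|\le1$. With $\sigma=\sum_j|h_j|^3$,
\[
W_2\big((\Psi_{h_N}\circ\dots\circ\Psi_{h_1})_\#\mu,\mu\big)\le C\tau\sigma\Gamma .
\]
\end{lemma}

\begin{proof}
Let $z_t=(q_t,p_t)$ solve \eqref{eq:flow} with $D=I$ and $z_0\sim\mu$, and put $F_t=\nabla U(q_t)$. Then $\|\dot F_t\|_2=\|H_{q_t}p_t\|_2\le\sqrt d$. The function $\dot F_t$ is locally Lipschitz in $t$. By invariance of $\mu$ and Fubini's theorem, almost surely $\ddot F_t=X(z_t)$ for almost every $t$, where
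\[
X(q,p)=\nabla^3U(q)[p,p]-H_q\nabla U(q)=\big(\nabla^3U[p,p]-\nabla\Delta U\big)-\nabla_q^*H_q .
\]
Here $\nabla_q^*$ acts row by row. The first term has squared norm $2\Lambda^2$ and is orthogonal to the second. By \eqref{eq:div}, the second has squared norm at most $d+\Lambda^2$. Thus $\|X\|_2\le2\Gamma$.

Put $t_j=h_1+\dots+h_j$, and let $\mathsf d_j=\Psi_{h_j}(z_{t_{j-1}})-z_{t_j}$ be the local error. With $h=h_j$, $t=t_{j-1}$ and oriented integrals, its components satisfy
\[
\mathsf d_j^q=\tfrac12\int_0^h(h-s)^2\dot F_{t+s}\,ds,\qquad|\mathsf d_j^p-\mathsf e_j|\le|h|\,|\mathsf d_j^q|,
\]
where
\begin{equation}\label{eq:ej}
\mathsf e_j=\int_0^hF_{t+s}\,ds-\tfrac h2(F_t+F_{t+h})=-\tfrac12\int_0^hs(h-s)X(z_{t+s})\,ds .
\end{equation}
Hence $\|\mathsf d_j\|_2\le C|h_j|^3\Gamma$. Since $\|\dot F_s-\dot F_0\|_2\le2|s|\Gamma$, we also have $\|\mathsf d_j^q-\frac16h_j^3\dot F_0\|_2\le C\tau|h_j|^3\Gamma$. Put $\mathsf e=\sum_j\mathsf e_j$. The condition $\sum_jh_j^3=0$ now gives
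\[
\Big\|\sum_j\mathsf d_j-(0,\mathsf e)\Big\|_2\le C\tau\sigma\Gamma .
\]

Let $\hat z_j$ be the numerical iterates from $z_0$, and let $E_j=\hat z_j-z_{t_j}$. Because $\Psi_h-\mathrm{id}$ is $C|h|$-Lipschitz,
\[
|E_j-E_{j-1}-\mathsf d_j|\le C|h_j||E_{j-1}| .
\]
Gronwall's inequality gives $\max_j|E_j|\le C\sum_j|\mathsf d_j|$, and then $|E_N-\sum_j\mathsf d_j|\le C\tau\sum_j|\mathsf d_j|$. Consequently
\[
\|\hat z_N-z_{t_N}-(0,\mathsf e)\|_2\le C\tau\sigma\Gamma .
\]

Regard $\mathsf e$ as a function of $z_{t_N}\sim\mu$. The first expression in \eqref{eq:ej} shows that it is $C\tau$-Lipschitz. The second writes it as $\int X\circ\Phi_t\,\lambda(dt)$, where $\lambda$ is supported in $[-\tau,\tau]$, has total mass $-\frac1{12}\sum_jh_j^3=0$, and satisfies $|\lambda|\le\sigma$. Proposition~\ref{p:gain} completes the proof.
\end{proof}

\section{Analysis of the chains from a cold start}\label{s:main}

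\begin{proof}[Proof of Theorem~\ref{t:free}]
Run one iteration from $x\sim\pi_\eta$. Record the state halfway through each momentum update. The first such state is the pair $(q',p')$ of Lemma~\ref{l:refresh}, consecutive states are related by $\Psi_\eta$, and the iteration ends at $\chi(\Psi_\eta^{n-1}(q',p'))$.

The map $\chi$ and the iterates $\Psi_\eta^j$, $j\le n$, are $C$-Lipschitz. Lemmas~\ref{l:step} and~\ref{l:refresh}, together with \eqref{eq:tele}, give
\[
W_2(\pi_\eta P,\pi_\eta)\le C(\eta^2+n\eta^3)\V\le C\eta^2\V .
\]
Lemma~\ref{l:refresh} also controls the final half step:
\[
W_2(\Law(Q),\pi)\le W_2(\Law(X_{\mathcal I}),\pi_\eta)+C\eta^2\V .
\]
Since $W_2(\pi_\eta,\pi)\le\sqrt d$, we have $W_2(\Law(X_0),\pi_\eta)\le R+2\sqrt{\kappa d}$. The stated bound follows from \eqref{eq:chain}. For the cost, take $n=1+\lceil C\sqrt{\kappa\V/\epsilon}\rceil$ and $\mathcal I=\lceil C\kappa\mathsf L\rceil$.
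\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hp}]
Repeat the preceding proof in $W_\ell$, with Lemma~\ref{l:moments} in place of Lemma~\ref{l:step}. Sub-Gaussian concentration bounds the initial distance by $R+C\sqrt{\kappa(d+\ell)}$. Therefore
\[
W_\ell(\Law(Q),\pi)\le e^{-\mathcal I/(32\kappa)}\big(R+C\sqrt{\kappa(d+\ell)}\big)+C\kappa\eta^2\Theta_\ell .
\]
Take $\ell=\max\{2,\log(1/\delta)\}$, $n=1+\lceil C\sqrt{\kappa\Theta_\ell/\epsilon}\rceil$ and $\mathcal I=\lceil C\kappa(\mathsf L+\log\ell)\rceil$. The right side is then at most $\epsilon/e$. Under an optimal coupling, Markov's inequality gives $\mathbb P(|Q-Y|>\epsilon)\le e^{-\ell}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:back}]
In the block $\mathsf B$, the cubes of the step sizes sum to $k^3\eta^3-(k\eta)^3=0$. Also $\sigma=2k^3\eta^3$ and $\tau=(k^3+k)\eta$, so $n\tau\le1$ and the iterates $\mathsf B^j$, $j\le n$, are $C$-Lipschitz. Lemma~\ref{l:block} and \eqref{eq:tele} give
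\[
W_2(\pi P,\pi)\le Cn\tau\sigma\Gamma\le C\kappa^{3/2}\eta^3\Gamma .
\]
Apply \eqref{eq:chain}. For the cost, take the smallest $n\ge1$ that makes the bias term at most $\epsilon/2$. Then $1/\eta=O(\kappa^{3/2}+\kappa^{5/6}(\Gamma/\epsilon)^{1/3})$, and $\mathcal I=\lceil C\kappa\mathsf L\rceil$ iterations suffice.
\end{proof}

\section{A matching lower bound on the bias}\label{s:lower}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Take $U(x)=\sum_{i\le d}u(x_i/2)$, where $u(x)=x^2/2+\lambda\sin x$ and $0<\lambda\le1/2$. The coordinates evolve independently, so both $\V$ and the limiting $W_2$ error are $\sqrt d$ times their one-dimensional values. In one dimension, $0<\V\le\lambda$. After rescaling, it suffices to prove an error of at least $c\lambda h^2$ for the potential $u$, the step $h=\eta/2$ with $nh=1/4$, and some small $\lambda$.

Put $\theta=2\arcsin(h/2)$, $\varrho=\cos(\theta/2)$ and $y=\cos(n\theta)$. For $\lambda=0$, one step rotates $(x/\varrho,v)$ by the angle $\theta$. At stationarity, the output $Q^0$ and all gradient evaluation points are therefore jointly Gaussian, each with law $N(0,1)$.

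Let $q_{i,l}$ be the $l$-th evaluation point from the end of an iteration that is followed by $i$ further iterations, where $1\le l\le n$ and $i\ge0$. Its correlation with $Q^0$, and the response of $Q^0$ to a unit force applied there, are
\[
\rho_{i,l}=\varrho\,y^i\cos\big((l-\tfrac12)\theta\big),\qquad K_{i,l}=h\,y^i\sin\big((l-\tfrac12)\theta\big).
\]
Drive the stationary chains for $\lambda$ and for $0$ with the same momenta. Then
\[
Q^\lambda=Q^0-\lambda\sum_{i,l}K_{i,l}\cos(q_{i,l}^\lambda),\qquad\sum_{i,l}|K_{i,l}|\le C .
\]
The corresponding formula for the evaluation points gives $|q_{i,l}^\lambda-q_{i,l}^0|\le C\lambda$.

Let $\psi(x)=x^3-3x$. Since $\E[\psi'(Q^0)\cos q_{i,l}^0]=-3e^{-1/2}\rho_{i,l}^2$, we get
\[
\E\psi(Q^\lambda)=\lambda e^{-1/2}S+O(\lambda^2),\qquad S:=3\sum_{i,l}K_{i,l}\rho_{i,l}^2 .
\]
Under the target $\propto e^{-u}$, the mean of $\psi$ is $\lambda e^{-1/2}+O(\lambda^2)$. Put $J=1+y+y^2$. Using $4\sin t\cos^2t=\sin t+\sin3t$ and summing,
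\[
S=\frac{(1-h^2/4)(1-h^2/(4J))}{1-h^2/3},\qquad1-S=\frac{h^2(3-J-3h^2/4)}{12J(1-h^2/3)} .
\]
Here $3-J=(1-y)(2+y)\ge2(1-\cos\frac14)>0.06$, while $3h^2/4<0.05$. So $1-S\ge ch^2$, and for small $\lambda$ the two means differ by at least $c\lambda h^2$. Both laws have bounded fourth moments, so Cauchy--Schwarz bounds this difference by $C$ times their $W_2$ distance.
\end{proof}

\section{Application: logistic regression and radial factors}\label{s:app}

\begin{proof}[Proof of Theorem~\ref{t:app}]
We use that $\V^2\le\E_\pi\|H_x-A'\|_F^2$ for every constant matrix $A'$.

(a) The matrix $H_x-A_0$ has rank at most $\min\{r,d\}$ and operator norm at most one. This bounds $\V$. With $G=\sum_ia_ia_i^\top$,
\[
\|\nabla^3U\|_F^2=\sum_{i,j}f_i'''f_j'''\,(a_i^\top a_j)^3\le\max_i|a_i|^2\,\|G\|_F^2\le\max_i|a_i|^2\min\{r,d\}.
\]

(b) By \eqref{eq:standing}, $0\le\varphi''\le1$. Let $\alpha(t)=\varphi'(t)/t$, the average of $\varphi''$ over $[0,t]$. Then $|\alpha(t)-\alpha(s)|\le|t-s|/\max\{t,s\}$. The matrix $H_x-A_0-\alpha(|x|)I$ has rank at most one and norm at most one.

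Put $s^2=\E_\pi|x|^2$. From $d=\E_\pi[x\cdot\nabla U]\le s\sqrt d$ we get $s\ge\sqrt d$. The Poincar\'e inequality gives $\E_\pi(|x|-s)^2\le2\operatorname{Var}_\pi|x|\le2\kappa$. Taking $A'=A_0+\alpha(s)I$ yields $\V\le1+\sqrt d\,\sqrt{2\kappa}/s\le1+\sqrt{2\kappa}$.
\end{proof}

\section{Conclusions and future directions}\label{s:concl}

The $d^{1/4}$ cost of leapfrog HMC depends on where the momentum is refreshed and on the use of a constant step size. With refreshment at the half step, the bias is governed by the fluctuation of the Hessian. With backward steps, the hypothesis of \cite{MV} already yields third-order accuracy in distribution.

Several questions remain open. We do not know whether one leapfrog chain can combine the two gains and cost $\tilde O(1+(\Lambda/\epsilon)^{1/3})$ at bounded $\kappa$. We have not shown that the exponent $1/6$ is sharp for Algorithm~\ref{al:2}. A logarithmic dependence on $1/\delta$ in Theorem~\ref{t:back} would call for an $L^\ell$ version of Proposition~\ref{p:gain}. Finally, our trajectories are short, and we make no claim that the powers of $\kappa$ are optimal.

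\end{document}
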